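# A SHORT PROOF OF CONSISTENCY FOR FUNCTIONAL CLASSIFICATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random element $X$ of a separable Hilbert space, carrying a label $Y\in\{0,1\}$. Biau, Bunea, and Wegkamp (2005) proved universal consistency of the $k$-nearest neighbor rule applied to the first $d$ Fourier coefficients of $X$, with $d$ and $k$ chosen on a validation sample. We give a short proof from first principles, which uses neither Stone's theorem, nor martingales, nor differentiation of measures. The idea is to compare the selected classifier with a rule in which a fixed fraction of the training sample votes. Such a rule is controlled by ordinary sample means. The same estimate gives strong consistency without the density assumption of the original paper.

*Key words and phrases.* Functional classification, nearest neighbors, data splitting, distance ties, universal consistency.

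## 1. Introduction

In binary classification one observes $X$, here an element of a separable Hilbert space $\mathcal X$, and has to guess its label $Y\in\{0,1\}$. A classifier is a Borel map $\phi:\mathcal X\to\{0,1\}$, and its error is $L(\phi)=\mathbb P\{\phi(X)\ne Y\}$. Write $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. The least possible error $L^*$ is that of the Bayes classifier $\mathbf 1_{\{\eta>1/2\}}$. When $\phi_n$ is built from $n$ independent copies of $(X,Y)$, the error $L(\phi_n)$ is computed with these data held fixed. The rule is *consistent* if $\mathbb EL(\phi_n)\to L^*$, and *strongly consistent* if $L(\phi_n)\to L^*$ almost surely. Either property is *universal* if it holds for every law of $(X,Y)$.

By the theorem of Stone (1977), the $k$-nearest neighbor rule in $\mathbb R^d$ is universally consistent whenever $k\to\infty$ and $k/n\to0$. This fails in infinite dimension [cf. Cérou and Guyader (2006)]. Biau, Bunea, and Wegkamp (2005) recovered universal consistency by projecting on $d$ basis vectors and letting a validation sample choose $d$ and $k$. Fromont and Tuleau (2006) studied lighter penalties for this procedure under margin conditions. Hanneke, Kontorovich, Sabato, and Weiss (2021) and Györfi and Weiss (2021) showed that certain other rules are universally consistent in all separable metric spaces.

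The proof of Biau, Bunea, and Wegkamp combines an oracle inequality, the martingale convergence theorem and Stone's theorem, and most of its depth lies in the last of these. The known routes to Stone's theorem have to follow a random set of neighbors as it shrinks to a point. Stone does so with a general criterion for weighted averages, verified by an exchangeability argument and a count of sample points in cones [cf. Devroye, Györfi, and Lugosi (1996, Chapters 5 and 6)]. Devroye (1981) and Chaudhuri and Dasgupta (2014) rely on the Lebesgue–Besicovitch differentiation theorem. Györfi, Pestov, Walk, and Weiss (2026) express the law of a neighbor as a beta mixture, assuming that there are no distance ties.

Our starting point is that validation does not need a consistent candidate. For each $\varepsilon$ it needs only one whose error is eventually within $\varepsilon$ of $L^*$. We may therefore take $k$ to be a small but *fixed* fraction of the training sample. The neighbors of a point then lie, with high probability, in a ball chosen before the data are drawn. A sum of nonnegative terms over the neighbors is at most the sum over all training points in that ball, and this is a sum of independent, identically distributed variables. Hence the law of the neighbors is never needed, and ties require no separate analysis. One exponential bound yields both weak and strong consistency.

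Several ingredients are borrowed. The validation step is the union bound of Biau, Bunea, and Wegkamp. Cones and approximation by continuous functions go back to Stone. Our Lemma 4 is the cone lemma of Devroye and Gyö­rfi (1985, Lemma 1, page 260), stated so as to allow atoms. Closest to our sampling step is the work of Chaudhuri and Dasgupta (2014), who enclose the neighbors in balls of prescribed mass and conclude with Fubini's theorem and Markov's inequality. They also take $k$ proportional to the sample size, to obtain fast rates under smoothness and margin assumptions. Balls of mass $2k/n$ appear as well in Györfi, Pestov, Walk, and Weiss (2026). What we contribute is the shorter route. Every step is proved below, apart from Hoeffding's inequality and the density of Lipschitz functions in $L_1$.

Section 2 defines the classifier and states the results. The proofs are in Section 3.

## 2. Consistency of the selected classifier

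Fix an orthonormal basis $\{\psi_j\}_{j\ge1}$ of $\mathcal X$ and put $x^{(d)}=\sum_{j\le d}\langle x,\psi_j\rangle\psi_j$. We identify the span of $\psi_1,\dots,\psi_d$ with $\mathbb R^d$. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, and write $n=\ell+m$, where $\ell,m\ge1$ depend on $n$. The first $\ell$ pairs serve for training and the next $m$ for validation.

For $d\ge1$, $1\le k\le\ell$ and $u\in\mathbb R^d$, let $N(u)$ be the set of indices of the $k$ points nearest to $u$ among $X_1^{(d)},\dots,X_\ell^{(d)}$. Ties may be broken by indices, or in any other way that makes $N(u)$ a measurable function of $u,X_1^{(d)},\dots,X_\ell^{(d)}$. Randomization independent of all observations is also covered, by conditioning on it. The candidate classifiers and their validation errors are

$$
\phi_{\ell,k,d}(x)=\mathbf 1\Big\{\frac1k\sum_{i\in N(x^{(d)})}Y_i>\frac12\Big\},
\qquad
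\hat L(\phi)=\frac1m\sum_{j=\ell+1}^{n}\mathbf 1\{\phi(X_j)\ne Y_j\}.
$$

Given penalties $\lambda_d\in[0,\infty)$ such that

$$
\Delta=\sum_{d=1}^\infty e^{-2\lambda_d^2}<\infty, \tag{1}
$$

the selected classifier is $\hat\phi_n=\phi_{\ell,\hat k,\hat d}$, where

$$
(\hat d,\hat k)\in\operatorname*{argmin}_{d\ge1,\ 1\le k\le\ell}\Big[\hat L(\phi_{\ell,k,d})+\frac{\lambda_d}{\sqrt m}\Big]. \tag{2}
$$

The minimum is attained because (1) forces $\lambda_d\to\infty$.

The following lemma supplies the one good candidate that we need.

**Lemma 1.** *For every law of $(X,Y)$ and every $\varepsilon\in(0,1)$, there are $d_0\ge1$ and $a\in(0,1/2)$ such that the classifiers $\phi^\circ_\ell=\phi_{\ell,\lceil a\ell\rceil,d_0}$ satisfy*

$$
\mathbb P\{L(\phi_\ell^\circ)>L^*+14\varepsilon\}\le\frac4\varepsilon\,e^{-2a^2\varepsilon^2\ell}\qquad\text{for all }\ell\ge1.
$$

It leads directly to the main result of Biau, Bunea, and Wegkamp (2005, Theorem 2), under the original hypotheses.

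**Theorem 2.** *Suppose that (1) holds and that, as $n\to\infty$,*

$$
\ell\to\infty,\qquad m\to\infty,\qquad\frac{\log\ell}{m}\to0. \tag{3}
$$

*Then $\mathbb EL(\hat\phi_n)\to L^*$ for every law of $(X,Y)$ on $\mathcal X\times\{0,1\}$.*

For strong consistency, Biau, Bunea, and Wegkamp (2005, Theorem 4) assume that every $X^{(d)}$ has a Lebesgue density. They use a second oracle inequality and the strong consistency theorem for nearest neighbors in $\mathbb R^d$. Here the Borel–Cantelli lemma is the only addition, and no density is required.

**Theorem 3.** *Suppose that (1) holds, that $\ell,m\to\infty$, and that*

$$
\sum_n\ell\,e^{-m\delta^2/2}<\infty\qquad\text{for every }\delta>0. \tag{4}
$$

*Then $L(\hat\phi_n)\to L^*$ almost surely, for every law of $(X,Y)$ on $\mathcal X\times\{0,1\}$.*

For the usual tie-breaking rules, the density assumption could also be removed by inserting Theorem 2 of Chaudhuri and Dasgupta (2014) into the original argument, at the cost of invoking the differentiation theorem.

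## 3. Proofs

We use two textbook facts.

**(H)** For $t\ge0$, the mean of $s$ independent $[0,1]$-valued random variables exceeds its expectation by more than $t$ with probability at most $e^{-2st^2}$. The same bound holds for deviations below the expectation [Hoeffding (1963)].

**(D)** If $\nu$ is a Borel probability measure on a metric space, every Borel function with values in $[0,1]$ is an $L_1(\nu)$-limit of Lipschitz functions with values in $[0,1]$. This follows from the inner approximation of Borel sets by closed sets.

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1)$ and take $d_0$, $a$ and $\phi_\ell^\circ$ from Lemma 1. Let $F_n$ be the event that $\hat L(\phi^\circ_\ell)>L(\phi^\circ_\ell)+\varepsilon$, or that

$$
L(\phi_{\ell,k,d})>\hat L(\phi_{\ell,k,d})+\lambda_d/\sqrt m+\varepsilon\qquad\text{for some }d\ge1,\ k\le\ell.
$$

By (H), applied conditionally on the training sample,

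$$
\mathbb P(F_n)\le e^{-2m\varepsilon^2}+\ell\sum_{d\ge1}e^{-2(\lambda_d+\varepsilon\sqrt m)^2}\le(1+\Delta\ell)\,e^{-2m\varepsilon^2}. \tag{5}
$$

Outside $F_n$, definition (2) gives

$$
L(\hat\phi_n)\le\hat L(\hat\phi_n)+\frac{\lambda_{\hat d}}{\sqrt m}+\varepsilon
\le\hat L(\phi^\circ_\ell)+\frac{\lambda_{d_0}}{\sqrt m}+\varepsilon
\le L(\phi^\circ_\ell)+\frac{\lambda_{d_0}}{\sqrt m}+2\varepsilon. \tag{6}
$$

By (3), (5) and Lemma 1, we therefore have $L(\hat\phi_n)\le L^*+17\varepsilon$ with probability tending to one. This proves the theorem, because $L^*\le L(\hat\phi_n)\le1$ and $\varepsilon$ may be taken as small as we please. □

Lemma 1 requires one geometric fact. Let $\mu$ be a probability measure on $\mathbb R^d$ and let $0<a<1/2$. Put

$$
r_a(u)=\min\big\{r\ge0:\ \mu\{z:\|z-u\|\le r\}\ge2a\big\}.
$$

The closed ball with center $u$ and radius $r_a(u)$ has mass at least $2a$, and the open ball has mass at most $2a$. By the triangle inequality $r_a$ is 1-Lipschitz, hence measurable. As $a\to0$, we have $r_a(u)\to0$ for every $u$ in the support of $\mu$, and so $\mu$-almost everywhere.

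**Lemma 4.** *There is a constant $\gamma_d$, depending only on $d$, such that*

$$
\mu\{u:\ 0<\|z-u\|\le r_a(u)\}\le2a\gamma_d\qquad\text{for every }z\in\mathbb R^d.
$$

*Proof.* Translate $z$ to the origin, and partition the unit sphere into finitely many Borel pieces of diameter less than $1$, say $\gamma_d$ of them. Let $S$ consist of the points $u$ with $0<\|u\|\le r_a(u)$ whose direction lies in one given piece. If $u,w\in S$ and $\|w\|\le\|u\|$, then $2\langle u,w\rangle>\|u\|\|w\|\ge\|w\|^2$, so that

$$
\|u-w\|<\|u\|\le r_a(u).
$$

Thus, for each $u\in S$, the set $\{w\in S:\|w\|\le\|u\|\}$ lies in an open ball of mass at most $2a$. If $S$ is nonempty, it is the union of a nondecreasing sequence of such sets. Hence $\mu(S)\le2a$, and we sum over the pieces. □

**Proof of Lemma 1.** We first make three choices that do not involve the data.

*The dimension.* By (D), some Lipschitz $f:\mathcal X\to[0,1]$ has $\mathbb E|f(X)-\eta(X)|<\varepsilon$. Since $X^{(d)}\to X$, dominated convergence gives a $d=d_0$ for which $U=X^{(d)}$ satisfies $\mathbb E|f(U)-\eta(X)|<\varepsilon$. Let $\mu$ be the law of $U$ and let $p(u)=\mathbb P\{Y=1\mid U=u\}$. As $p(U)=\mathbb E[\eta(X)\mid U]$, Jensen's inequality gives $\mathbb E|f(U)-p(U)|<\varepsilon$. Therefore

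$$
\mathbb E|p(U)-\eta(X)|\le2\varepsilon. \tag{7}
$$

*The approximation of $p$.* By (D) again, choose $g:\mathbb R^d\to[0,1]$, with Lipschitz constant $K$, such that $h=|p-g|$ satisfies $(1+2\gamma_d)\int h\,d\mu\le\varepsilon$.

*The fraction.* By dominated convergence, choose $a$ so small that $\omega=\min(1,Kr_a)$ satisfies $\int\omega\,d\mu\le\varepsilon$.

Now set $H(u,z)=h(z)\,\mathbf 1\{0<\|z-u\|\le r_a(u)\}$. Then

$$
|p(z)-p(u)|\le h(u)+\omega(u)+H(u,z)\qquad\text{whenever }\|z-u\|\le r_a(u). \tag{8}
$$

Indeed, the left side vanishes for $z=u$, and otherwise this is the triangle inequality through $g(z)$ and $g(u)$. By Fubini's theorem and Lemma 4, the function $b(u)=h(u)+\omega(u)+a^{-1}\mathbb EH(u,U)$ satisfies

$$
\int b\,d\mu\le(1+2\gamma_d)\int h\,d\mu+\int\omega\,d\mu\le2\varepsilon. \tag{9}
$$

We turn to the data. Write $U_i=X_i^{(d)}$, $k=\lceil a\ell\rceil$ and $v(u)=k^{-1}\sum_{i\in N(u)}Y_i$. For fixed $u$, consider the three inequalities

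$$
\begin{aligned}
&\text{(i)}&&\frac1\ell\sum_{i=1}^\ell\mathbf 1\{\|U_i-u\|\le r_a(u)\}\ge a,\\
&\text{(ii)}&&\frac1\ell\sum_{i=1}^\ell H(u,U_i)\le\mathbb EH(u,U)+a\varepsilon,\\
&\text{(iii)}&&\Big|v(u)-\frac1k\sum_{i\in N(u)}p(U_i)\Big|\le\varepsilon.
\end{aligned}
$$

By (H), they fail with probabilities at most $e^{-2a^2\ell}$, $e^{-2a^2\varepsilon^2\ell}$ and $2e^{-2k\varepsilon^2}$, respectively. For (i), note that the left side has expectation at least $2a$. For (iii), condition on $U_1,\dots,U_\ell$: this fixes $N(u)$, and the labels are then independent with means $p(U_i)$. Let $Z$ be the $\mu$-measure of the random set of points $u$ at which one of (i)–(iii) fails. Fubini's theorem gives

$$
\mathbb EZ\le4e^{-2a^2\varepsilon^2\ell}. \tag{10}
$$

Suppose that (i)–(iii) hold at $u$. By (i), at least $k$ training points lie within distance $r_a(u)$ of $u$. So do all $k$ neighbors, however ties are broken. Apply (iii), then (8), and extend the sum of the nonnegative terms $H(u,U_i)$ to the whole training sample. With (ii), this yields

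$$
|v(u)-p(u)|\le\varepsilon+h(u)+\omega(u)+\frac1{a\ell}\sum_{i=1}^\ell H(u,U_i)\le2\varepsilon+b(u).
$$

At all other points $|v-p|\le1$. Hence, by (9), $\int|v-p|\,d\mu\le4\varepsilon+Z$.

Finally, hold the training sample fixed. The excess error $L(\phi_\ell^\circ)-L^*$ is the integral of $|2\eta(X)-1|$ over the event that $\phi^\circ_\ell$ and the Bayes classifier disagree at $X$. On that event $1/2$ lies between $\eta(X)$ and $v(U)$, so $|2\eta(X)-1|\le2|\eta(X)-v(U)|$. Together with (7), this gives

$$
L(\phi^\circ_\ell)-L^*\le2\,\mathbb E|\eta(X)-p(U)|+2\int|v-p|\,d\mu\le12\varepsilon+2Z.
$$

The lemma now follows from (10) and Markov's inequality, $\mathbb P\{Z>\varepsilon\}\le\mathbb EZ/\varepsilon$. □

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1)$. The classifier $\phi^\circ_\ell$ depends on $n$ only through $\ell$, and the bound of Lemma 1 is summable in $\ell$. The bound (5) is summable in $n$, by (4) with $\delta=2\varepsilon$. So, by the Borel–Cantelli lemma, almost surely $L(\phi^\circ_\ell)\le L^*+14\varepsilon$ for all large $\ell$ and (6) holds for all large $n$. Since $\ell,m\to\infty$, we get $\limsup_nL(\hat\phi_n)\le L^*+16\varepsilon$ almost surely. Let $\varepsilon$ tend to zero along a sequence. □
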